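# Chance constrained 0–1 quadratic programs using nested copulas: sharp bounds for jointly normal rows

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how well nested Archimedean copulas can represent a joint chance constraint with $K$ jointly normal rows. We assume that the correlations of the standardized rows do not depend on the decision and that the probability level $p$ is at least $0.85$. The error is the factor on the standard deviations that separates a relaxation from a safe restriction built on the same copula. For fixed $p$, the worst-case factor of the best Archimedean copula has order $(\ln K)^{1/2}$. Two levels of nesting reduce it to $(\ln K)^{3/8}(\ln\ln K)^{-1/8}$, and unlimited nesting reduces it only to $(\ln K)^{1/3}(\ln\ln K)^{-1/6}$. We find the order for every depth, uniformly in $p$. The lower bounds hold for all generators and are attained by nested Gumbel-Hougaard copulas. In a 0–1 quadratic program, a safe model chosen before the right-hand side can lose the fourth power of this factor.

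**Keywords** Stochastic programming · Joint probabilistic constraints · 0–1 quadratic program · Nested Archimedean copula · Chaining

## 1 Introduction

We are interested in copula approximations of the chance constrained 0–1 quadratic program

$$\min\ x^TQx+c^Tx\quad\text{subject to}\quad \Pr\{Tx\le d\}\ge p,\quad x\in\mathcal X, \tag{1}$$

where $\mathcal X\subseteq\{0,1\}^n$ is given by deterministic linear constraints and $T$ is a random matrix with $K\ge2$ normal rows. Copulas were brought to chance constraints by Henrion and Strugarek [6]. Cheng, Houda and Lisser [3] showed that, if the standardized rows have a Gumbel-Hougaard copula, then the joint constraint splits into individual constraints which share a risk budget. Houda and Lisser [7] treated other Archimedean copulas. For recent convexity results, see [18].

These reformulations are exact when the copula is the assumed one. Jointly normal rows, however, have a Gaussian copula, so for them the reformulations are approximations. We ask how good the approximation can become if the generator is chosen freely and the budget may be divided recursively along a tree of depth $D$. The formulation of [3] has $D=1$.

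We answer this question for $p\ge0.85$ and decision-independent correlations. Put

$$w=\Phi^{-1}(p),\qquad \ell=\max\Big\{3,\frac{\ln K}{w^2}\Big\},\qquad \alpha_D=\frac{\ell^{1/3}}{(\ln\ell)^{1/6}}\,(\ell\ln\ell)^{\frac1{3(3^D-1)}}, \tag{2}$$

where $\Phi$ is the standard normal distribution function and the last factor is $1$ for $D=\infty$. Theorems 1 and 2 show that, for the worst correlation matrix, the best nested Archimedean copula of depth at most $D$ has error $\alpha_D$, up to absolute constant factors. The error is the scale factor of Definition 2.

The value $\alpha_1=\sqrt\ell$ is the guarantee of the Bonferroni approximation, which ignores the dependence (see [2,16] for this approximation and its conservatism). Thus no Archimedean copula improves on it in the worst case. Nesting does improve on it, but the exponent cannot fall below $1/3$. We know of no earlier bounds of this kind for nested copulas. Our constants are not optimized, and the results concern growth in $K$.

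The closest ideas come from two other areas. Chaining [13] bounds Gaussian maxima along a tree, and it has pointwise versions; see Xu [17] and the references there. In our problem, one tree must be efficient for all right-hand sides. A similar requirement for Steiner trees led Jia et al. [8] to sparse partitions, building on [1]. Nearly tight bounds for such partitions, in terms of the Euclidean dimension, are given in [4,5]. We need versions in terms of the number of points and prove them as tools. Lemma 3 adapts the Brunn–Minkowski argument of Filtser [5]. Lemma 6 combines random caps [10], ball growing [1], and a choice of scale by volume growth in the spirit of [11]. The use of finitely many thresholds in Lemma 4 resembles the treatment of monotone branching programs in [15].

Section 2 introduces the formulations. The lower bound is proved in Sect. 3 and matched in Sect. 4. Section 5 returns to problem (1). Throughout, $0.85\le p<1$, so that $w\ge1$, and $\bar\Phi=1-\Phi$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. "Large $\ell$" means $\ell\ge\ell_0$ for an absolute constant $\ell_0$; in that case $\ln K=w^2\ell$.

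## 2 Copula and tree formulations

Besides (2), we use $\lambda=\ell/\sqrt{\ln\ell}$ and, for finite $D$, $\beta=(\ell\ln\ell)^{-1/(2(3^D-1))}$. Direct calculation gives

$$1\le\alpha_\infty=\lambda^{1/3}\le\alpha_D\le\sqrt\ell,\qquad \lambda=\beta^2\alpha_D^3,\qquad \beta^{3^{D-1}-1}=\frac{\alpha_D}{\sqrt\ell}. \tag{3}$$

### 2.1 Row dependence

Let the rows $T_k^T$ be jointly normal, with means $\mu_k$ and positive definite covariance matrices $\Sigma_k$. As in [3], for $x\ne0$ put

$$\xi_k(x)=\frac{T_k^Tx-\mu_k^Tx}{\|\Sigma_k^{1/2}x\|},\qquad g_k(x)=\frac{d_k-\mu_k^Tx}{\|\Sigma_k^{1/2}x\|}.$$

We assume that the correlation matrix $R$ of $\xi(x)$ does not depend on $x$. Every $R$ arises in this way, by taking $\operatorname{Cov}(T_k,T_{k'})=R_{kk'}\Sigma$. With $\xi\sim N(0,R)$, the chance constraint says that $g(x)$ belongs to

$$G=\{g\in\mathbb R^K:\ \Pr\{\xi\le g\}\ge p\}\subseteq[w,\infty)^K.$$

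A copula $C$ replaces $G$ by $S_C=\{g: C(\Phi(g_1),\dots,\Phi(g_K))\ge p\}$.

A *nested Archimedean copula* [9,14] is given by a rooted tree with leaves $1,\dots,K$ and a decreasing generator $\psi_v$ at each inner node $v$. Write $u\prec v$ if $u$ is a child of $v$. Starting from $C_k=\Phi(g_k)$, one computes

$$C_v=\psi_v^{[-1]}\Big(\sum_{u\prec v}\psi_v(C_u)\Big),$$

where $\psi_v^{[-1]}$ is the pseudo-inverse, and takes the value at the root. Our lower bounds hold for a larger class.

**Definition 1** Take a rooted tree with leaves $1,\dots,K$. Give leaf $k$ the value $F_k=f_k(g_k)$, where $f_k$ is a nonincreasing real function.

1. In an *additive model*, each inner node has the value $F_v=f_v(\sum_{u\prec v}F_u)$, where $f_v$ is a nondecreasing real function.
2. In a *binary model*, each inner node has two children $u,u'$ and the value $F_v=f_v(F_u,F_{u'})$, where $f_v$ is any real function nondecreasing in both arguments.

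The model is the set $S$ of all $g$ for which the root value is at most a given threshold. Its *depth* is the largest number of edges between the root and a leaf.

Nested Archimedean copulas give additive models of the same depth. Indeed, take $F_u=\psi_v(C_u)$ for $u\prec v$, and $1-C_v$ at the root. Infinite values are avoided by replacing $C_u$ with $\max\{C_u,p/2\}$, which does not change $S_C$. Modified margins and probability levels are covered as well.

Every additive model is a binary model, since sums can be formed two terms at a time. A positive multiple of a model is a model on the same tree. If $g\in S$ and $g'\ge g$, then $g'\in S$.

**Definition 2** The *distortion* of $S$ is the infimum of $ab$ over all $a,b>0$ with $aS\subseteq G$ and $bG\subseteq S$.

Thus $aS$ is a safe restriction and $b^{-1}S$ is a relaxation, and they differ by the factor $ab$ on the standard deviations. The distortion is at least $1$, because $abG\subseteq G\subseteq[w,\infty)^K$.

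### 2.2 Normal maxima

We refer to the indices $k$ as rows and use the pseudometric $\rho(k,k')=(\mathbb E(\xi_k-\xi_{k'})^2)^{1/2}\le2$, with closed balls $B(k,r)$. A set is *$r$-separated* if its pairwise distances exceed $r$. Let $N(U,r)$ be the largest size of an $r$-separated subset of $U$, and let $W(U)=\mathbb E\max_{k\in U}\xi_k$.

**Proposition 1** *For every nonempty set $U$ of rows, $r>0$ and $t\ge0$,*

$$W(U)\le\operatorname{diam}(U)\sqrt{2\ln|U|}, \tag{4}$$

$$r\sqrt{\ln N(U,r)}\ \lesssim\ W(U)\ \lesssim\ \int_0^\infty\sqrt{\ln N(U,s)}\,ds, \tag{5}$$

$$\Pr\{\max_U\xi_k>W(U)+t\}\le\bar\Phi(t),\qquad \Pr\{\max_U\xi_k\le W(U)-t\}\le e^{-t^2/2}. \tag{6}$$

These are the maximal inequality, the inequalities of Sudakov and Dudley, and Gaussian concentration [13]. The first part of (6) also uses the fact that the median of the maximum is at most its mean [12].

The normal hazard rate at $t\ge0$ lies between $t$ and $t+1$. Hence

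$$e^{(t^2-s^2)/2}\le\bar\Phi(s)/\bar\Phi(t)\le e^{(t+1)(t-s)}\qquad(0\le s\le t). \tag{7}$$

In particular, $\bar\Phi(2w)\le(1-p)/2$.

### 2.3 Mixed integer formulation

Suppose that all leaves have depth $D$ and that the nodes of depth $j$ have the generator $(-\ln t)^{\theta_j}$, with $1\le\theta_0\le\dots\le\theta_{D-1}$. This ordering ensures that $C$ is a copula [9,14], called a *nested Gumbel-Hougaard copula*.

An *allocation* is a family of numbers $z_u>0$, indexed by the non-root nodes, with $\sum_{u\prec v}z_u\le1$ for each inner node $v$. Let $v_j(k)$ be the node of depth $j$ on the path to leaf $k$, and put

$$\pi_k(z)=\prod_{j=1}^D z_{v_j(k)}^{1/\theta_{j-1}},\qquad H_k(z)=\Phi^{-1}\big(p^{\pi_k(z)}\big).$$

Lemmas 1 and 2 of [3] extend as follows.

**Lemma 1** *We have $g\in S_C$ if and only if some allocation satisfies $H_k(z)\le g_k$ for all $k$. Moreover,*

$$H_k(z)^2\asymp w^2+\sum_{j=1}^D\frac1{\theta_{j-1}}\ln\frac1{z_{v_j(k)}}, \tag{8}$$

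*and $H_k$ is convex if $\sum_j1/\theta_j\le1$.*

*Proof* Put $t_v=-\ln C_v>0$, so that $t_v^{\theta_j}=\sum_{u\prec v}t_u^{\theta_j}$ at depth $j$. The inequality $H_k(z)\le g_k$ means $t_k\le\pi_k(z)\ln(1/p)$. If $g\in S_C$, it holds with $z_u=(t_u/t_v)^{\theta_j}$. Conversely, if it holds for all $k$, induction from the leaves gives

$$t_{v_j(k)}\le\ln(1/p)\prod_{i=1}^j z_{v_i(k)}^{1/\theta_{i-1}}.$$

For $j=0$ this says that $g\in S_C$.

By (7), $\ln(1/\bar\Phi(t))\asymp\ln(1/(2\bar\Phi(t)))\asymp t^2$ for $t\ge1$. Together with $\pi(1-p)\le1-p^\pi\le2\pi(1-p)$ for $0<\pi\le1$, this gives (8). Finally, $\pi_k$ is concave when its exponents sum to at most $1$, and $\pi\mapsto\Phi^{-1}(p^\pi)$ is decreasing and convex on $(0,1]$ by [3, Lemma 2]. □

Consequently, replacing $G$ by $aS_C$ turns (1) into

$$\min\ x^TQx+c^Tx\quad\text{subject to}\quad \mu_k^Tx+aH_k(z)\|\Sigma_k^{1/2}x\|\le d_k\ \ \forall k,\quad z\text{ an allocation},\quad x\in\mathcal X. \tag{9}$$

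This program has at most $DK$ continuous variables. For $D=a=1$ it is the reformulation of [3].

## 3 Lower bound

Many nearly identical rows can have small margins $g_k$ at the same time, whereas many well separated rows cannot. We construct correlation matrices for which no tree can always tell these two situations apart. In this section $\ell$ is large and $\eta=1/\ln\ell$.

### 3.1 Test vectors and correlation matrices

Fix $M\ge5w$ with $K\bar\Phi(M)\le(1-p)/2$. The *test vector* $g^U$ of a set $U$ of rows has entries $5w$ on $U$ and $M$ elsewhere. A model $S$ *accepts* $U$ if $g^U\in S$. It is *complete* if it contains every test vector that lies in $G$. We write $F_v(U)$ for the value of node $v$ at $g^U$. This value depends only on the rows of $U$ below $v$.

**Lemma 2** *Assign a unit vector with nonnegative coordinates to each row of a nonempty set $X\subseteq\{1,\dots,K\}$, and measure distances in $X$ between these vectors. There is a positive definite correlation matrix $R$ with nonnegative entries such that, for nonempty $U\subseteq X$:*

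*(a) if $\operatorname{diam}(U)^2\ln|U|\le2w^2$, then every complete model accepts $U$;*

*(b) if $U$ is $\delta$-separated, then $W(U)+1\gtrsim\delta\sqrt{\ln|U|}$.*

*Proof* Repeat one of the vectors for the rows outside $X$, and let $R_0$ be the Gram matrix. Take $R=(1-\varepsilon)R_0+\varepsilon I$, with $\varepsilon>0$ so small that each $W(U)$ differs by at most $1$ from its value under $R_0$. Then (b) follows from (5). In case (a), inequality (4) gives $W(U)\le3w$. By (6), the event $\xi\le g^U$ fails with probability at most $\bar\Phi(2w)+K\bar\Phi(M)\le1-p$. □

For the rest of this section, distances are those of Lemma 2 and all sets of rows are subsets of $X$. The vectors come from the following construction.

**Lemma 3** *For every integer $q\ge30$ there are a set $Y$ of at most $e^{11q}$ unit vectors with nonnegative coordinates and a probability measure $\nu$ on $Y$ with the following properties.*

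*(a) Every ball of radius $1/5$ in $Y$ has measure at most $e^{-q/20}$.*

*(b) Let $1/\ell\le r\le\sqrt\eta$, and let $A_1,\dots,A_m\subseteq Y$ each have measure at most $e^{-q/100}$. If every set of diameter at most $r$ meets at most $\tau$ of them, then*

$$\sum_i\nu(A_i)\le2\tau\exp(-qr\sqrt\eta/800).$$

*Proof* Put $L=\lceil4\ell\rceil$ and define, for $s\in[0,1]$ and $t\in[0,1]^q$,

$$\chi(s)=\frac1L\Big\lfloor L\min\Big\{1,\frac{(s-1/2)_+}{\eta}\Big\}\Big\rfloor,\qquad \iota(t)=\frac1{\sqrt q}\big(\cos\chi(t_i),\sin\chi(t_i)\big)_{i\le q}.$$

Call $t_i$ central if $|t_i-1/2|\le2\eta$. Let $\Omega$ be the set of points with at most $8\eta q$ central coordinates. Markov's inequality gives $\operatorname{vol}\Omega\ge1/2$. Let $Y=\iota(\Omega)$, and let $\nu$ be the image of the uniform distribution on $\Omega$. A non-central coordinate has $\chi\in\{0,1\}$, so $|Y|\le3^q(L+1)^{8\eta q}\le e^{11q}$.

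For (a), fix $t$ and let $t'$ be uniform in the cube. Each of the values $0$ and $1$ of $\chi(t_i')$ has probability at least $0.45$, and one of them differs from $\chi(t_i)$ by at least $1/2$. By Hoeffding's inequality, such a difference occurs in at least $q/4$ coordinates, except with probability $e^{-0.08q}$. When it does, $\|\iota(t)-\iota(t')\|\ge\sin(1/4)>1/5$. So the ball has measure at most $2e^{-0.08q}\le e^{-q/20}$.

For (b), put $h=r\sqrt\eta/8\le\eta/8$. Let $t,t'\in\Omega$ satisfy $\|t-t'\|_\infty\le2h$. Then $\chi(t_i)=\chi(t_i')$ unless $t_i$ is central, and therefore

$$\|\iota(t)-\iota(t')\|\le\sqrt{8\eta}\,(2h/\eta+1/L)\le r. \tag{10}$$

The set $\tilde A_i=\Omega\cap\iota^{-1}(A_i)$ is a finite union of boxes, with volume between $\nu(A_i)/2$ and $\nu(A_i)$. Let $A_i^+=(1-h)\tilde A_i+h[0,1]^q$, a subset of the cube. By the Brunn–Minkowski inequality,

$$\operatorname{vol}A_i^+\ge(\operatorname{vol}\tilde A_i)^{1-h}\ge\tfrac12\nu(A_i)e^{hq/100}.$$

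Every point of $A_i^+$ is within sup-distance $h$ of a point of $\tilde A_i$. By (10) and the hypothesis, no point lies in more than $\tau$ of the sets $A_i^+$. Hence $\sum_i\operatorname{vol}A_i^+\le\tau$, and (b) follows. □

### 3.2 Arbitrary depth

Take $X=Y$ from Lemma 3, with $q=\lfloor(\ln K)/11\rfloor\ge w^2\ell/12$, and take $R$ from Lemma 2.

**Lemma 4** *Every complete binary model accepts a $1/5$-separated set $U$ with $\sqrt{\ln|U|}\ge w\alpha_\infty/100$.*

*Proof* Put

$$\alpha=\alpha_\infty/100,\qquad s=\lceil e^{w^2\alpha^2}\rceil,\qquad\varepsilon=e^{-q/20},\qquad\vartheta=e^{-q/50}.$$

Note that $\ln s\le2w^2\alpha^2$. Leaves outside $X$ are given measure zero.

*Step 1: cutting the tree.* Call a leaf free if it has no marked ancestor. As long as possible, mark a lowest node whose free leaves have measure at least $\vartheta$. This measure is less than $2\vartheta$, because the tree is binary and each leaf has measure at most $\varepsilon<\vartheta$. At most $1/\vartheta$ nodes are marked. Then mark also their lowest common ancestors and the root. There are now at most $2/\vartheta$ marked nodes.

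The *piece* $P_v$ of a marked node $v$ consists of the rows whose nearest marked ancestor is $v$. It has measure at most $2\vartheta\le e^{-q/100}$. Each marked node $v$ has at most two maximal marked proper descendants $v_1,v_2$. We replace a missing one by a dummy node with no rows and a constant value. Then

$$F_v(U)=\varphi_v\big(U\cap P_v;\,F_{v_1}(U),F_{v_2}(U)\big),$$

where $\varphi_v$ is nondecreasing in its last two arguments.

*Step 2: deleting cheap rows.* We process the marked nodes from the bottom up and delete some rows of each piece. A set is *regular* if it contains no deleted row and at most one row of each piece. After processing $v$, let $\bar F_v(i)$ be the minimum of $F_v(U)$ over regular sets of $i$ rows below $v$, if such a set exists.

To process $v$, consider each pair $(i_1,i_2)$ with $i_1+i_2<s$ for which $\bar F_{v_1}(i_1)$ and $\bar F_{v_2}(i_2)$ are defined. Sort all rows $k\in P_v$ by increasing cost

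$$\varphi_v\big(\{k\};\,\bar F_{v_1}(i_1),\bar F_{v_2}(i_2)\big).$$

Let $L_v(i_1,i_2)$ be the shortest initial segment of measure greater than $s\varepsilon$, or all of $P_v$ if there is none. Its measure is at most $(s+1)\varepsilon$. Delete the union of these at most $s^2$ segments.

Over all pieces, the deleted measure is at most $4s^3\varepsilon/\vartheta=4s^3e^{-0.03q}$. This is at most $1/2$, since $\ln s\le w^2\ell^{2/3}$ and $q\ge w^2\ell/12$.

*Step 3: exchanging rows.* We claim the following. Let $\bar F_v(i)$ be defined, with $i\le s$, and let $E$ be a set of at most $s-i$ rows. Then there is a $1/5$-separated set $U'$ of $i$ rows below $v$, all at distance greater than $1/5$ from $E$, such that $F_v(U')\le\bar F_v(i)$. The set $U'$ may contain deleted rows.

We use induction from the bottom; the claim is trivial for dummy nodes. Let the regular set $U$ attain $\bar F_v(i)$, with $i_1$ rows below $v_1$ and $i_2$ rows below $v_2$. Apply the claim to $(v_1,i_1,E)$ to get $U_1'$, and then to $(v_2,i_2,E\cup U_1')$ to get $U_2'$. If $U\cap P_v$ is empty, then $U_1'\cup U_2'$ works by monotonicity.

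Otherwise $U\cap P_v=\{k\}$, and $k$ was not deleted. So $L_v(i_1,i_2)\neq P_v$, and this segment has measure greater than $s\varepsilon$. By Lemma 3(a), it contains a row $k'$ at distance greater than $1/5$ from $E\cup U_1'\cup U_2'$. The cost of $k'$ is at most that of $k$. For $U'=U_1'\cup U_2'\cup\{k'\}$ we obtain

$$F_v(U')\le\varphi_v\big(\{k'\};\bar F_{v_1}(i_1),\bar F_{v_2}(i_2)\big)\le\varphi_v\big(\{k\};\bar F_{v_1}(i_1),\bar F_{v_2}(i_2)\big)\le F_v(U).$$

This proves the claim.

*Step 4: finding an accepted regular set.* Let $r=1/\alpha$, which lies in $[1/\ell,\sqrt\eta]$. Suppose that every set of diameter at most $r$ meets the undeleted parts of fewer than $s$ pieces. Since

$$\frac{qr\sqrt\eta}{800}\ge\frac{w^2\lambda}{9600\,\alpha}\ge100\,w^2\alpha^2,$$

Lemma 3(b) gives $1/2\le2s\,e^{-100w^2\alpha^2}$, which is false. Hence some regular set of $s$ rows has diameter at most $r$. It is accepted by Lemma 2(a). Step 3, applied at the root with $E=\emptyset$, gives a $1/5$-separated set of $s$ rows whose root value is no larger. This set is accepted too. □

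### 3.3 Bounded depth

Let $D$ be finite and assume $\beta\le1/4$. Then $4^{3^D-1}\le\ell$, so $3^D\le\ln\ell$ and $4^D\le(\ln\ell)^2$. For $0\le j<D$ put

$$\Delta_j=2^j\beta^{3^j-1},\qquad q_j=\Big\lfloor\frac{\ln K}{30\cdot4^j}\Big\rfloor\ge\frac{\ln K}{31\cdot4^j}\ge30.$$

We have $\Delta_0=1$ and, for $j\ge1$,

$$\Delta_j/\Delta_{j-1}=2\beta^{2\cdot3^{j-1}}\le1/8,\qquad \Delta_j=8\cdot4^{-j}\beta^2\Delta_{j-1}^3. \tag{11}$$

Let $Y_j$ be the set of Lemma 3 for $q=q_j$, and let

$$X=Y_0\times\dots\times Y_{D-1}\times\{1,\dots,\lfloor\sqrt K\rfloor\}.$$

Since $\sum_j11q_j\le\frac12\ln K$, we have $|X|\le K$. Equip $X$ with the product measure, uniform on the last factor. Assign to $(y_0,\dots,y_{D-1},i)$ the unit vector

$$\zeta^{-1}(\Delta_0y_0,\dots,\Delta_{D-1}y_{D-1}),\qquad\text{where }\zeta=\Big(\sum_j\Delta_j^2\Big)^{1/2}\in[1,2].$$

Take $R$ from Lemma 2.

**Lemma 5** *Every complete additive model of depth at most $D$ accepts, for some $\delta>0$, a $\delta$-separated set $U$ with $\delta\sqrt{\ln|U|}\ge w\alpha_D/1000$.*

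*Proof* Insert nodes with one child so that all leaves have depth $D$. A set *meets* a node if it contains a row below or equal to it. Put

$$\alpha=\alpha_D/100,\qquad m_j=w^2\alpha^2/\Delta_j^2,\qquad s_j=\lceil e^{m_j}\rceil,\qquad r_j=\Delta_j/\alpha.$$

Here $m_0$ is large, $m_j\ge64m_{j-1}$ and $\ln s_j\le2m_j$. By (3),

$$m_j\le10^{-4}\,4^{-j}\ln K. \tag{12}$$

By Lemma 2(a), every set of $s_j$ rows with diameter at most $r_j$ is accepted. It suffices to show that, for some $j$, a $(\Delta_j/10)$-separated set of $s_j$ rows is accepted. Suppose not.

*Step 1: one node.* Let $v$ have depth $j<D$. Give a row $k$ under the child $u$ of $v$ the cost $F_u(\{k\})-F_u(\emptyset)$. For sets of rows below $v$ with at most one row per child, the root value is a nondecreasing function of the total cost.

Choose rows below $v$ greedily. At each step take a cheapest row that belongs to an unused child and is at distance greater than $\Delta_j/10$ from all rows chosen so far. Stop after $s_j$ rows, or when no row is available. Let $B_v$ be the set of rows below $v$ within distance $\Delta_j/10$ of a chosen row.

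Any set of rows below $v$ that avoids $B_v$ and has diameter at most $r_j$ meets fewer than $2s_j$ children of $v$. Otherwise it contains $s_j$ rows in distinct unused children, and these form an accepted set. They were available at every greedy step. So the procedure chose $s_j$ rows, each costing no more than any of them. The chosen set is then accepted, contrary to our assumption.

*Step 2: all nodes.* Let $X_j$ be $X$ minus the sets $B_v$ of all nodes of depth less than $j$. By Step 1, for $1\le j\le D$, a subset of $X_j$ with diameter at most $r_{j-1}$ meets at most

$$\prod_{i<j}2s_i\le e^{2m_{j-1}} \tag{13}$$

nodes of depth $j$.

*Step 3: the removed measure.* A *$j$-fiber* is a copy of $Y_j$ obtained by fixing all other coordinates. A ball of radius $\Delta_j/10$ in $X$ meets a $j$-fiber inside a ball of radius $1/5$ of $Y_j$. Hence, if $v$ has depth $j$, the measure of $B_v$ within each $j$-fiber is at most $s_je^{-q_j/20}$. By (12), this is at most $e^{-q_j/100}$. In particular, the root removes measure at most $1/4$.

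Let $1\le j<D$ and put $r=r_{j-1}/\Delta_j$. From (11) and $2\cdot3^{j-1}\le(3^D-1)/4$ we get

$$1/\ell\le1/\alpha\le r\le(\ell\ln\ell)^{1/8}/\alpha\le\sqrt\eta.$$

Moreover, (3) and (11) give

$$\frac{q_jr\sqrt\eta}{800}\ge\frac{w^2\lambda}{800\cdot248\,\alpha\beta^2\Delta_{j-1}^2}=\frac{10^6}{198400}\,m_{j-1}\ge5m_{j-1}.$$

In each $j$-fiber, apply Lemma 3(b) to the sets $B_v\cap X_j$, where $v$ has depth $j$. By (13) we may take $\tau=e^{2m_{j-1}}$. Averaging over the fibers shows that $X_j\setminus X_{j+1}$ has measure at most $2e^{-3m_{j-1}}$. These bounds sum to at most $1/4$, so $X_D$ has measure at least $1/2$.

*Step 4: contradiction.* For some $(y_0,\dots,y_{D-1})$, at least half of the rows $(y_0,\dots,y_{D-1},i)$ lie in $X_D$. They form a set of diameter zero and are distinct nodes of depth $D$. Now (12) and (13) give $\lfloor\sqrt K\rfloor/2\le K^{0.0002}$, which is false. □

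**Theorem 1** *There are absolute constants $\kappa_1,\ell_0>0$ with the following property. For $p\in[0.85,1)$, $\ell\ge\ell_0$ and $D\in\{1,2,\dots,\infty\}$, there is a positive definite $K\times K$ correlation matrix with nonnegative entries such that:*

*(a) every complete additive model of depth at most $D$ contains a test vector $g$ with*

$$\Pr\{\xi\le\kappa_1\alpha_D\,g\}\le\exp(-\kappa_1w^2\alpha_D^2)<p;$$

*(b) every additive model of depth at most $D$, and hence every nested Archimedean copula of that depth, has distortion at least $\kappa_1\alpha_D$.*

*For $D=\infty$, both statements hold for all binary models.*

*Proof* If $D$ is finite and $\beta\le1/4$, use Lemma 5. Otherwise $\alpha_D\le3\alpha_\infty$ by (3), and we use Lemma 4. In both cases Lemma 2(b) gives an accepted set $U$ with $W(U)\ge\kappa w\alpha_D$, for an absolute constant $\kappa>0$. Take $\kappa_1=\min\{\kappa/10,\kappa^2/8\}$. The event $\xi\le\kappa_1\alpha_Dg^U$ implies $\max_U\xi_k\le W(U)/2$, so (a) follows from (6).

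Now let $aS\subseteq G$ and $bG\subseteq S$. The model $b^{-1}S$ is complete, so it contains a vector $g$ as in (a). Since $ab\,g\in G$ and $g>0$, we must have $ab>\kappa_1\alpha_D$. □

For $\ell<\ell_0$, the number $\alpha_D$ is bounded, so a lower bound of order $\alpha_D$ is trivial.

## 4 Gumbel-Hougaard approximation

We now construct a tree that attains the lower bound. Here $R$ is arbitrary and distances are measured by $\rho$. The levels of the tree will be partitions in which every set $U$ with small $W(U)$ meets few cells.

**Lemma 6** *Let $0<\Delta\le2$, $\sigma\ge8$ and $r=\Delta/\sigma$. The rows can be partitioned into cells of diameter at most $\Delta$ so that every set of diameter at most $r$ meets at most $\tau$ cells, where*

$$\ln\tau\lesssim\frac{\ln K}{\sigma\sqrt{\ln\sigma}}+\ln\sigma+\ln\ln(4K).$$

*Proof* *Step 1: choosing a scale.* Put $J=\lfloor\log_2\sigma\rfloor-2\ge1$ and $\delta_i=2^{-i-1}\Delta$. Attach to row $k$ the nonincreasing sequence

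$$b_i=\big\lfloor J\ln|B(k,\delta_i)|/\ln K\big\rfloor\in\{0,\dots,J\},\qquad0\le i\le J,$$

and put $b_i=0$ for $i>J$. There are at most $\binom{2J+1}{J}\le\sigma^2$ such sequences. We partition separately each class $V$ of rows with the same sequence.

Choose $i\ge0$ minimizing $b_i+i$. Then $i\le J$, and $b_i-b_j\le j-i$ for all $j\ge i$. Put $\delta=\delta_{i+1}\in[r,\Delta/4]$, and for $k\in V$ let $V_k=V\cap B(k,\delta)$.

For $j>i$, the balls of radius $\delta_j$ around a $2\delta_j$-separated subset of $V_k$ are disjoint subsets of $B(k,\delta_i)$. Each of them has at least $K^{b_j/J}$ rows. Therefore $\ln N(V_k,2\delta_j)\le(j-i+1)(\ln K)/J$, and (5) gives

$$W(V_k)\lesssim\delta\sqrt{(\ln K)/J}. \tag{14}$$

*Step 2: a random cell.* Put $t=12\sqrt{\ln(2K)}/\Delta$. Let $A=\{k\in V:\xi_k>t\}$ if this set has diameter at most $\Delta/2$, and $A=\emptyset$ otherwise. If $\rho(k,k')>\Delta/4$, then $(\xi_k+\xi_{k'})/2$ has variance at most $1-\Delta^2/64$. So, by (7),

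$$\Pr\{\xi_k>t,\ \xi_{k'}>t\}\le\bar\Phi(t)e^{-t^2\Delta^2/128}\le\bar\Phi(t)/(2K).$$

A union bound over $k'$ gives $\Pr\{k\in A\}\ge\bar\Phi(t)/2$ for every $k\in V$.

Let $m=\lfloor\delta/r\rfloor\ge\delta/(2r)$. For $h=0,\dots,m$, let $A^h$ be the set of rows of $V$ within distance $hr$ of $A$. Its diameter is at most $\Delta$. The probabilities $P_h(k)=\Pr\{k\in A^h\}$ lie between $\bar\Phi(t)/2$ and $K\bar\Phi(t)$. Since $W(V_k)\le t$ by (4), inequalities (6) and (7) give

$$P_m(k)\le\bar\Phi(t-W(V_k))\le2e^{2tW(V_k)}P_0(k).$$

By (14), each $k\in V$ therefore has an $h<m$ with $P_{h+1}(k)\le\Gamma P_h(k)$, where $\Gamma\ge1$ does not depend on $k$ and

$$\ln\Gamma\lesssim1+\frac{\ln K}{\sigma\sqrt{\ln\sigma}}.$$

Split $V$ into at most $\sigma\log_2(4K)$ subclasses $V'$, on each of which $h$ is constant and $P\le P_h(k)\le2P$ for some number $P\in(0,1]$.

*Step 3: covering a subclass.* Draw $\lceil\ln(4K)/P\rceil$ independent copies of $A$. A given row $k\in V'$ lies in no copy of $A^h$ with probability at most $1/(4K)$. The number of copies of $A^{h+1}$ containing $k$ has mean at most $4\Gamma\ln(4K)$. By Chernoff's bound, it exceeds $8\Gamma\ln(4K)$ with probability at most $1/(4K)$. Fix an outcome in which neither event occurs for any $k\in V'$.

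Assign each row of $V'$ to the first copy of $A^h$ that contains it. This partitions $V'$. If a set of diameter at most $r$ contains $k\in V'$ and meets the cell of some copy, then $k$ lies in that copy of $A^{h+1}$. So the set meets at most $8\Gamma\ln(4K)$ cells of $V'$. Summing over classes and subclasses gives $\tau\le8\sigma^3\Gamma\ln(4K)\log_2(4K)$. □

**Lemma 7** *Let $\ell$ be large and $\ell^{-1/4}\le\Delta\le2$. There is a partition into cells of diameter at most $\Delta$ such that the number $n(U)$ of cells met by any nonempty set $U$ satisfies*

$$\ln n(U)\lesssim(w+W(U))^2(\lambda/\Delta)^{2/3}.$$

*Proof* Apply Lemma 6 with $\sigma=\Delta^{2/3}\lambda^{1/3}$, so that $r=(\Delta/\lambda)^{1/3}$. We have $\ln\sigma\asymp\ln\ell$ and $\ln K=w^2\ell$. Hence

$$\ln\tau\lesssim w^2\lambda/\sigma+\ln\ell+\ln w\lesssim w^2(\lambda/\Delta)^{2/3}.$$

The set $U$ is covered by $N(U,r/2)$ sets of diameter at most $r$. By (5), $\ln N(U,r/2)\lesssim W(U)^2(\lambda/\Delta)^{2/3}$. Finally, $n(U)\le\tau N(U,r/2)$. □

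**Theorem 2** *There is an absolute constant $\kappa_2$ with the following property. For every $K\times K$ correlation matrix, $p\in[0.85,1)$ and $D\in\{1,2,\dots,\infty\}$, there is a nested Gumbel-Hougaard copula $C$ such that*

$$\kappa_2S_C\subseteq G\qquad\text{and}\qquad\kappa_2\alpha_D\,G\subseteq S_C.$$

*Its depth is at most $\min\{D,\lceil\log_3\ln\ell\rceil\}$, and its functions $H_k$ are convex.*

*Proof* If $3^D\ge\ln\ell$, then $\alpha_D\le e\,\alpha_\infty$. We may therefore assume $D\le\lceil\log_3\ln\ell\rceil$. If $\ell$ is not large, then all $\alpha_D\asymp1$, and we take $D=1$. For $0\le j<D$ we now put

$$\Delta_j=2\cdot8^{-j}\beta^{3^j-1},\qquad\theta_j=2^{3-j}\Delta_j^{-2}.$$

Then $\theta_0=2$ and $\theta_j\ge32\theta_{j-1}$. Hence $\sum_j1/\theta_j\le1$, which gives the convexity. Also $\sum_j\Delta_j^2\theta_j\le16$.

*Construction.* For large $\ell$, (3) gives $\Delta_j\ge8^{-D}(\ell\ln\ell)^{-1/6}\ge\ell^{-1/4}$, because $8^D\le9(\ln\ell)^2$. Let $\mathcal P_0$ consist of the set of all rows. For $1\le j<D$, let $\mathcal P_j$ be the common refinement of the partitions of Lemma 7 for $\Delta_1,\dots,\Delta_j$. Let $\mathcal P_D$ consist of the singletons. The cells of $\mathcal P_j$ are the nodes of depth $j$. For $j<D$ they have diameter at most $\Delta_j$ and parameter $\theta_j$.

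Let $n_j(U)$ be the number of cells of $\mathcal P_j$ met by $U$. The $\Delta_j$ decrease geometrically, so

$$\ln n_j(U)\lesssim(w+W(U))^2(\lambda/\Delta_j)^{2/3}\quad(1\le j<D),\qquad\ln n_D(U)\le w^2\ell.$$

By (3),

$$\frac{(\lambda/\Delta_j)^{2/3}}{\theta_{j-1}}=2^{j-4}\Big(\frac{\lambda\Delta_{j-1}^3}{\Delta_j}\Big)^{2/3}\lesssim8^{-j}\alpha_D^2,\qquad\frac{\ell}{\theta_{D-1}}\le\alpha_D^2.$$

Therefore

$$\sum_{j=1}^D\frac{\ln n_j(U)}{\theta_{j-1}}\lesssim(w+W(U))^2\alpha_D^2. \tag{15}$$

*First inclusion.* Let $g\in S_C$ and take an allocation $z$ from Lemma 1. For a node $u$, let $\omega_u$ be the product of $z$ along the path from the root to $u$. At each depth these products sum to at most $1$. Choose a row $k(u)$ in each node $u$. Consider the event that $\xi_{k(\mathrm{root})}\le2w$ and that

$$\xi_{k(u)}-\xi_{k(v)}\le\Delta_{j-1}\sqrt{2\ln\frac{2^{j+1}}{(1-p)\,\omega_u}}$$

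whenever $u\prec v$ and $u$ has depth $j$. It fails with probability at most

$$\frac{1-p}2+\sum_{j\ge1}2^{-j-1}(1-p)=1-p.$$

On this event, fix a row $k$, put $\gamma_j=\ln(1/z_{v_j(k)})$, and add the inequalities along its path. The geometric decrease of $\Delta_j$, the Cauchy–Schwarz inequality and (8) give

$$\begin{aligned}
\xi_k&\lesssim w+\sum_{j=1}^D\Delta_{j-1}\Big(w+\sqrt j+\sum_{i\le j}\sqrt{\gamma_i}\Big)\lesssim w+\sum_{j=1}^D\Delta_{j-1}\sqrt{\gamma_j}\\
&\le w+4\Big(\sum_{j=1}^D\frac{\gamma_j}{\theta_{j-1}}\Big)^{1/2}\lesssim H_k(z)\le g_k.
\end{aligned}$$

So $\kappa_2g\in G$ if $\kappa_2$ is large enough.

*Second inclusion.* Let $g\in G$, and put $U_i=\{k:g_k<2^iw\}$ for $i\ge1$. If $U_i$ is nonempty, then $\Pr\{\max_{U_i}\xi_k\le2^iw\}\ge p>e^{-1/2}$. By (6), $W(U_i)\le2^iw+1$.

For a node $u$ of depth $j\ge1$, take the least $i$ such that $u$ meets $U_i$, and put $z_u=2^{-i}/n_j(U_i)$. At each depth these numbers sum to at most $1$, so $z$ is an allocation.

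Each row $k$ has an $i\ge1$ with $2^{i-1}w\le g_k<2^iw$. For this $i$ we have $z_{v_j(k)}\ge2^{-i}/n_j(U_i)$ for all $j$. By (8) and (15),

$$H_k(z)^2\lesssim w^2+i+4^iw^2\alpha_D^2\lesssim\alpha_D^2g_k^2.$$

Lemma 1 now gives $\kappa_2\alpha_Dg\in S_C$. □

## 5 Bounds for 0–1 quadratic programs

We translate the two theorems into statements about (1), under the assumptions of Sect. 2.1. Let $\phi(t)$ be the optimal value of (1) when $T-\mathbb ET$ is multiplied by $t>0$, with value $+\infty$ if the problem is infeasible.

**Corollary 1** *Take the copula of Theorem 2 and $a=\kappa_2$. Every $x$ feasible for (9) is feasible for (1), and the optimal value of (9) lies between $\phi(1)$ and $\phi(\kappa_2^2\alpha_D)$.*

*Proof* For $x\neq0$, use $\kappa_2^2\alpha_DG\subseteq\kappa_2S_C\subseteq G$. For $x=0$, all three constraints reduce to $d\ge0$. □

**Corollary 2** *Let $\ell\ge\ell_0$, and let $R$ be the matrix of Theorem 1.*

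*(a) For every additive model $S\subseteq G$ of depth at most $D$ and every $n$, there is an instance of (1) with correlation matrix $R$ and optimal value $-n^2$ for which replacing $G$ by $S$ gives a value of at least $-16n^2/(\kappa_1\alpha_D)^4$.*

*(b) There is a single constraint system with correlation matrix $R$ and $n=2K$ with the following property. Every additive model of depth at most $D$ that excludes no feasible decision admits a decision which remains infeasible after all standard deviations are divided by $\kappa_1\alpha_D$.*

*Proof* (a) Put $\gamma=\kappa_1\alpha_D/2$. By Theorem 1(b), some $g\in G$ has $\gamma g\notin S$. Take $\mathcal X=\{0,1\}^n$, $\mu_k=0$, $\operatorname{Cov}(T_k,T_{k'})=R_{kk'}I$ and $d=\sqrt n\,g$, and minimize $-(\sum_ix_i)^2$. The all-ones vector is feasible. A vector with $m\ge1$ ones is admitted by $S$ only if $\sqrt{n/m}\,g\in S$. This forces $m<n/\gamma^2$.

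(b) Impose $x_k+x_{K+k}=1$ for all $k$. Take $\operatorname{Cov}(T_k,T_{k'})=R_{kk'}I/K$, $d_k=M$ and $\mu_k^Tx=(M-5w)x_k$. Then $g(x)=g^U$ for $U=\{k\le K:x_k=1\}$. A model that excludes no feasible decision is therefore complete, and Theorem 1(a) applies. □

In part (b) the model may be fitted to all the constraint data, including $d$. In part (a) the fourth power is sharp for these instances when $n$ is large: by Corollary 1, formulation (9) admits $\lfloor n/(\kappa_2^2\alpha_D)^2\rfloor$ ones. Table 1 lists the resulting orders. For fixed $p$ we have $\ell=\Theta(\ln K)$, and the order in the last line is already reached at depth $O(\ln\ln\ln K)$.

**Table 1** Worst-case orders for the best nested Archimedean copula

| Depth $D$ | Distortion $\alpha_D$ | Objective loss in Corollary 2(a) |
|---|---|---|
| 1 | $\ell^{1/2}$ | $\ell^{2}$ |
| 2 | $\ell^{3/8}(\ln\ell)^{-1/8}$ | $\ell^{3/2}(\ln\ell)^{-1/2}$ |
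| 3 | $\ell^{9/26}(\ln\ell)^{-2/13}$ | $\ell^{18/13}(\ln\ell)^{-8/13}$ |
| $\infty$ | $\ell^{1/3}(\ln\ell)^{-1/6}$ | $\ell^{4/3}(\ln\ell)^{-2/3}$ |
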